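\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Fixed-time consensus of multiple integrator systems under directed topologies with finite signal speed:\\ The logarithmic price of inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies fixed-time consensus when signals travel at a finite speed $c$. The agents are chains of $\rho$ integrators on a fixed, unknown directed graph with a spanning tree. They share a clock and axis directions and have noise-free relative measurements. Their scaled initial states differ by at most a known $D$, and their uncontrolled speeds are at most $c/2$. Let $T$ be any settling time for which $\kappa=cT/D$ exceeds a constant depending only on $\rho$ and the space dimension. A motion-planning algorithm with finitely many messages is shown to reach exact consensus by time $T$ for every number $N$ of agents, without knowing $N$. For $\rho\ge2$, the input bounds $U(N)$ that deterministic algorithms can guarantee are characterized, up to constant factors, by
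$\sum_{j\ge0}U(2\kappa^j)^{-1/(\rho-1)}\lesssim (T^\rho/D)^{1/(\rho-1)}$.
In particular, for double integrators that know a bound $\bar N$ on $N$, the least worst-case acceleration is of order $(D/T^2)(1+\log\bar N/\log\kappa)$, with or without messages. No deterministic algorithm attains $O(\log N)$ for all $N$ at once.
\end{abstract}

\section{Introduction}

Consensus is the basic coordination task for teams of vehicles, robots and satellites. Each agent observes a few others, and all must come to share one trajectory. Existing results differ mainly in what they promise about time. Asymptotic consensus is well understood under directed topologies \cite{OM,RB}. Finite-time algorithms \cite{Cortes06} reach exact agreement at a time that depends on the initial states. Fixed-time algorithms \cite{Zuo} remove this dependence, although their settling-time estimates involve the graph.

Liu, Zhao, Ren and Chen \cite{LZRC} removed the dependence on the graph as well. Their double integrators perform minimum-energy maneuvers on intervals of lengths proportional to $1/k^2$, and they agree at a pre-assigned time on every directed graph with a spanning tree. This approach was extended to general linear agents in \cite{ZLWRC}, and time-varying gains were used for the same purpose in \cite{WSHK}. In these designs information crosses any number of links before the deadline, because links have no delay.

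Physical signals, such as sound under water or radio waves in space, need a time proportional to distance. Consensus and flocking under this delay law were studied in \cite{Has21,Has22,HRC}, where the convergence is asymptotic. Fixed-time stabilization with unknown bounded delays is available for certain single plants \cite{ZFW}. A fixed signal speed also appears in the rendezvous problem of \cite{HMZ}, for speed-limited agents whose links are determined by proximity. These works leave open whether a network-independent deadline survives a finite signal speed. At first sight it should not. A directed path of $N$ agents can zigzag inside a region of diameter $D$, and a signal then needs the time $(N-1)D/c$ to traverse it.

The agents can, however, shorten their links by moving, and this paper determines what that costs. Throughout, the topology is fixed and has a spanning tree, the agents share a clock and axis directions, measurements are noise-free, and the initial states have spread at most $D$ and uncontrolled speeds at most $c/2$. The ratio $\kappa=cT/D$, where $T$ is the deadline, must exceed a constant independent of the network; a condition of this form is unavoidable. There are three contributions. Firstly, an algorithm is constructed for integrator chains of any order that meets the deadline on networks of every size (Theorem \ref{th1}). It uses no labels, no knowledge of $N$, and finitely many messages. Secondly, for order at least two, one series condition is shown to be necessary and sufficient, up to constant factors, for an input bound $U(N)$ to be attainable (Theorem \ref{th2}). Necessity holds for all deterministic algorithms, even with labels and unlimited messages. Thirdly, when $N$ is known to be at most $\bar N$, the optimal input is found to grow like $(\log\bar N)^{\rho-1}$ for chains of order $\rho$, and it is attained without messages (Corollaries \ref{co1} and \ref{co2}). Thus network size is free for single integrators, and each further integrator costs one logarithmic factor.

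Section \ref{sec2} fixes the notation. Sections \ref{sec3} and \ref{sec4} contain the algorithm and the characterization of input bounds. Section \ref{sec5} works through an example, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

The topology is a directed graph $\mathcal G$ on $N\ge2$ agents. An edge $(p,i)$ means that agent $i$ receives the signals of agent $p$, which is then called a parent of $i$. The set $\mathcal A_i$ of ancestors of $i$ consists of $i$ and all agents with a directed path to $i$. A root is an ancestor of every agent, and $\mathcal R$ is the set of roots. The graph has a directed spanning tree exactly when $\mathcal R\neq\emptyset$. In that case $\mathcal R\subseteq\mathcal A_i$ for all $i$, with equality for $i\in\mathcal R$.

Agent $i$ has position $x_i(t)\in\R^n$ and moves slower than $c$. As in \cite{Has21,Has22}, a signal emitted along $(p,i)$ at time $s$ arrives at the time $\alpha_{pi}(s)\ge s$ determined by
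\begin{equation}\label{cone}
c\,(\alpha_{pi}(s)-s)=\|x_i(\alpha_{pi}(s))-x_p(s)\|.
\end{equation}
The function $\alpha_{pi}$ is continuous and strictly increasing.

Maxima, inequalities and positive parts $(\cdot)^+$ of vectors are taken coordinatewise. The $l$th coordinate of $b$ is $b^l$, and $\mathbf 1$ is the vector of ones. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of absolute values. The letter $C$ denotes constants that depend only on $n$ and on the order $\rho$ of the agents. They may change from line to line.

\section{Fixed-time consensus under finite signal speed}\label{sec3}

Consider the agents
\begin{equation}\label{sys}
x_i^{(\rho)}(t)=u_i(t),\qquad i=1,\dots,N,
\end{equation}
where $\rho\ge1$. The case $\rho=2$ is that of \cite{LZRC}. For a pre-assigned settling time $T$, put
\[
z_i^0=\big(x_i(0),\,T\dot x_i(0),\dots,T^{\rho-1}x_i^{(\rho-1)}(0)\big)\in\R^{n\rho},\qquad
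P(t)=\Big[I,\ \tfrac tT I,\ \dots,\ \tfrac{(t/T)^{\rho-1}}{(\rho-1)!}I\Big].
\]
The uncontrolled motion of agent $i$ is $P(t)z_i^0$.

Agents emit signals from time $0$ on. The signal emitted along $(p,i)$ at time $s$ gives agent $i$ the time $s$, the relative state $x_p^{(q)}(s)-x_i^{(q)}(s)$, $0\le q<\rho$, and any message attached by $p$. The agents share a clock and axis directions and can tell their incoming links apart. They have no absolute positions, and they learn about $\mathcal G$ only from the signals they receive.

\begin{assumption}\label{as1}
The topology $\mathcal G$ is fixed and has a directed spanning tree.
\end{assumption}

\begin{assumption}\label{as2}
For a known $D>0$, one has $\|z_i^0-z_p^0\|\le D$ for all $i,p$. Moreover, $\|\dot P(t)z_i^0\|\le c/2$ for all $i$ and all $t\in[0,T]$.
\end{assumption}

\begin{definition}[fixed-time consensus]
The agents achieve fixed-time consensus if their speeds stay below $c$ on $[0,T]$ and $x_i(t)=x_p(t)$ for all $i,p$ and all $t\ge T$.
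\end{definition}

Write $\kappa=cT/D$. No algorithm can succeed if $\kappa<1/2$. Indeed, let a single follower rest at the origin and its parent at $De$ or $-De$, where $e$ is a unit vector. The follower receives nothing before time $D/(2c)$, while the two possible motions of the parent differ by $2De$. Hence a bound on the initial spread is part of the problem.

The algorithm is as follows. Put $m=2n\rho$ and $r=16mD/T$. Choose any schedule $T_1,T_2,\dots$ with
\begin{equation}\label{sch}
T_1=\frac T{32},\qquad \frac{T_j}2\le T_{j+1}\le T_j,\qquad \sum_{j\ge1}T_j\le\frac T8,
\end{equation}
for example $T_j=9T/(32(j+2)^2)$. Let $t_0=0$ and $t_j=T_1+\dots+T_j$. Let $\Theta$ be the continuous nonincreasing function with $\Theta(t_j)=T_{j+1}/(2m)$ that is affine on each $[t_j,t_{j+1}]$, constant on $(-\infty,0]$, and zero from $\lim_j t_j$ on. By (\ref{sch}), its Lipschitz constant is at most $1/(4m)$. Let $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty]$, with $H'(\xi)$ proportional to $\xi^{\rho-1}(1-\xi)^{\rho-1}$ in between. This is the minimum-energy rest-to-rest maneuver of (\ref{sys}). For $\rho=2$ it is $3\xi^2-2\xi^3$.

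There are two stages, each of length $T/2$. Within a stage, $t$ is measured from its beginning, and in the second stage $P(t)$ stands for $P(t+T/2)$. Agent $i$ starts a stage with a vector $\beta_i\in\R^m$. In the first stage $\beta_i=(z_i^0,-z_i^0)$. In the second stage $\beta_i$ is minus the final value of the vector $b_i$ of the first stage, which is defined below.

\begin{enumerate}
\item[(a)] \emph{Record.} The vector $M_i(t)$ is the maximum of $\beta_i$ and the records received so far in the current stage. It is sent as a message at the beginning of the stage and whenever it changes.
\item[(b)] \emph{Reference.} The vector $b_i(t)$ starts at $\beta_i$. Its coordinate $b_i^l$ climbs at the rate $r$ while $b_i^l<M_i^l$, and is constant otherwise. Write $b_i=(b_i',b_i'')$ with two halves in $\R^{n\rho}$. Put $z_i=(b_i'-b_i'')/2$ in the first stage and $z_i=(b_i''-b_i')/2$ in the second.
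\item[(c)] \emph{Maneuver length.} The lag $\lambda_i$ and the maneuver length $\theta_i$ are
\begin{equation}\label{lag}
\lambda_i(t)=t-\frac T8-\frac2r\,\mathbf 1^{\mathsf T}b_i(t),\qquad \theta_i(t)=\Theta(\lambda_i(t)).
\end{equation}
\item[(d)] \emph{Motion.} The agent follows $x_i(t)=P(t)\bar z_i(t)$, where
\begin{equation}\label{alg}
\bar z_i(t)=z_i(0)+\int_0^tH\Big(\frac{t-s}{\theta_i(s)}\Big)\dot z_i(s)\,ds,
\qquad u_i=\frac{d^\rho}{dt^\rho}\big[P(t)(\bar z_i(t)-z_i^0)\big].
\end{equation}
After time $T$ the input is zero.
\end{enumerate}

In (\ref{alg}) a quotient with $\theta_i(s)=0$ is read as $\infty$. For the moment (\ref{alg}) only defines a Lipschitz motion. That it comes from a bounded input is part of Theorem \ref{th1}.

\begin{remark}
The reference $z_i$ is the center of a box, which grows in the first stage and shrinks in the second. Each increment of the center is carried out by a rest-to-rest maneuver. The lag increases only while the agent waits for news, and a longer wait makes the agent maneuver faster. Only relative information is needed. Agent $i$ stores $M_i$ and $b_i$ relative to $(z_i^0,-z_i^0)$ in the first stage and to its negative in the second, which does not affect $\mathbf 1^{\mathsf T}b_i$. It converts the messages of a parent $p$ by means of $z_p^0-z_i^0$, which comes with the first signal.
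\end{remark}

Messages may be processed, in order, with an extra latency of at most $h\ge0$. The analysis uses only two properties of the records. Each $M_i^l$ is a nondecreasing step function with values in $\{\beta_p^l:p\in\mathcal A_i\}$, starting from $\beta_i^l$. Also, for every edge $(p,i)$,
\begin{equation}\label{deliv}
M_i(t)\ge M_p(s)\qquad\text{whenever } s\ge0 \text{ and } t\ge\alpha_{pi}(s)+h.
\end{equation}
By the first property, an agent sends at most $mN$ messages per stage. The execution is therefore constructed event by event, including any finite cascades of simultaneous events.

Two lemmas are needed. In both, Assumption \ref{as2} holds, $h\le T/(\kappa^6N^2)$, and $\kappa\ge\kappa_0$, where $\kappa_0$ is large enough in terms of $n$ and $\rho$. They apply to either stage. Extend $b_i$ as a constant to $t<0$, and extend $z_i,\lambda_i,\theta_i$ accordingly. For $\xi\in[0,1]$, let $\sigma_{i,\xi}$ be the inverse of the map $s\mapsto s+\xi\theta_i(s)$, which is increasing by part (i) below. For an edge $(p,i)$ and $t\ge\alpha_{pi}(0)+h$, define the age $a_{pi}(t)$ by $\alpha_{pi}(t-a_{pi}(t))+h=t$.

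\begin{lemma}\label{le1}
\begin{enumerate}
\item[(i)] One has $t-3T/16\le\lambda_i(t)\le t-T/16$. Almost everywhere, $\dot\lambda_i\le1$ and $|\dot\theta_i|\le1/2$, and $\dot\lambda_i\le-1$ while some coordinate of $b_i$ climbs.
\item[(ii)] All speeds are at most $3c/4$. A signal emitted at time $s$ is processed by time $s+T/(16m)$, unless the stage ends earlier.
\item[(iii)] For every edge $(p,i)$,
\begin{equation}\label{age}
a_{pi}(t)\le\frac Cc\int_0^1\big\|b_p(\sigma_{i,\xi}(t))-b_i(\sigma_{i,\xi}(t))\big\|_1\,d\xi+7h.
\end{equation}
\end{enumerate}
\end{lemma}

\pf (i) Let $\mathcal B$ be the smallest axis-parallel box containing all $z_p^0$. Its sides are at most $D$. In the first stage $b_i'$ and $-b_i''$ stay in $\mathcal B$, and in the second stage $-b_i'$ and $b_i''$ do. Hence $z_i\in\mathcal B$ and $|\mathbf 1^{\mathsf T}b_i|\le mD/2$, which gives the bounds on $\lambda_i$. Further, $\dot\lambda_i$ equals $1$ minus twice the number of climbing coordinates. Thus $|\dot\lambda_i|\le2m$ and $|\dot\theta_i|\le1/2$.

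(ii) Write $H((t-s)/\theta)$ as the integral of $H'(\xi)$ over the $\xi\in[0,1]$ with $s+\xi\theta\le t$. Fubini's theorem gives
\begin{equation}\label{avg}
\bar z_i(t)=\int_0^1z_i(\sigma_{i,\xi}(t))H'(\xi)\,d\xi .
\end{equation}
The Lipschitz constants of $\sigma_{i,\xi}$ and $z_i$ are at most $2$ and $mr$. So $\bar z_i\in\mathcal B$ and $\|\dot{\bar z}_i\|\le2mr$. It follows that $\|\dot x_i\|\le c/2+CD/T\le3c/4$ and $\|x_i(t)-x_p(t)\|\le CD$. By (\ref{cone}), a signal travels for at most $CD/c=CT/\kappa$, and the claim follows for large $\kappa_0$.

(iii) With $a=a_{pi}(t)$, equation (\ref{cone}) gives
\[
c(a-h)=\|x_i(t-h)-x_p(t-a)\|\le\|x_i(t)-x_p(t)\|+\tfrac34c(h+a).
\]
Hence $a\le4\|x_i(t)-x_p(t)\|/c+7h$. Next, let $s=\sigma_{i,\xi}(t)$ and $s'=\sigma_{p,\xi}(t)$. From $s+\xi\theta_i(s)=s'+\xi\theta_p(s')$ and (i),
\[
|s-s'|\le2|\theta_i(s)-\theta_p(s)|\le\frac1{mr}\|b_i(s)-b_p(s)\|_1 .
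\]
Therefore $\|z_i(s)-z_p(s')\|\le2\|b_i(s)-b_p(s)\|_1$. Now (\ref{avg}) and $\|P(t)\|\le C$ yield (\ref{age}). \qed

The second lemma is the central estimate. It shows that an agent cannot wait long for news unless the network is very large. Put
\begin{equation}\label{nu}
\nu=\lfloor\log_\kappa(N/2)\rfloor,\qquad J=2\nu+4 .
\end{equation}

\begin{lemma}\label{le2}
Let $i_0,i_1,\dots$ be a directed path of distinct agents. Put $\tau_0=0$ and $\tau_k=\alpha_{i_{k-1}i_k}(\tau_{k-1})+h$, with $\tau_k=\infty$ once this time lies beyond the stage. Then $\lambda_{i_k}(t)<t_{J+1}$ for all $k$ and all $t\in[0,T/2]$ with $t\le\tau_k$.
\end{lemma}

\pf Introduce comparison vectors that climb in every coordinate once the news from $i_0$ has arrived:
\[
\tilde b_k(t)=b_{i_k}(\min\{t,\tau_k\})+r\,(t-\tau_k)^+\mathbf 1 .
\]
Define $\tilde\lambda_k$ from $\tilde b_k$ as in (\ref{lag}). Then $\tilde\lambda_k=\lambda_{i_k}$ up to time $\tau_k$. At all times $\tilde\lambda_k(t)\le t-T/16$ and $\tilde\lambda_0(t)<0$. The slope of $\tilde\lambda_k$ is at most $1$, and at most $-1$ while a coordinate of $\tilde b_k$ climbs.

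Suppose that the lemma fails, and let $t^*$ be the first time at which some $\tilde\lambda_k$ equals $t_{J+1}$. Only times in $[0,t^*]$ are considered below. For $k\ge1$ and $j\ge1$ put
\begin{gather*}
g_k=\|(\tilde b_{k-1}-\tilde b_k)^+\|_1,\qquad \ell_k=\|\tilde b_{k-1}-\tilde b_k\|_1,\\
I_j(t)=\{k:\tilde\lambda_k(t)\ge t_j\},\qquad G_j=\sup_{t\le t^*}\sum_{k\in I_j(t)}g_k(t).
\end{gather*}
Note that $G_j=0$ for $j>J+1$.

Firstly, three elementary bounds are derived. Up to time $\tau_k$, each coordinate of $\tilde b_{k-1}-\tilde b_k$ is at most $D+rT/(16m)=2D$ by Lemma \ref{le1}(ii). After $\tau_k$ it does not increase. Thus
\begin{equation}\label{G1}
G_1\le2mND .
\end{equation}
By (\ref{lag}), $\frac r2(\tilde\lambda_k-\tilde\lambda_{k-1})=\mathbf 1^{\mathsf T}(\tilde b_{k-1}-\tilde b_k)$. This quantity equals $2g_k-\ell_k$ and is at most $g_k$. Split $I_j(t)$ into maximal runs of consecutive indices. Since $0\notin I_j(t)$, each run is preceded by an index whose lag is below $t_j$. So the sum of $\tilde\lambda_k-\tilde\lambda_{k-1}$ over a run is positive, and
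\begin{equation}\label{len}
\sum_{k\in I_j(t)}\ell_k(t)\le2G_j .
\end{equation}
At time $t^*$, sum along a run of $I_J(t^*)$ up to an index whose lag is $t_{J+1}$. This gives
\begin{equation}\label{GJ}
G_J\ge\tfrac r2\,T_{J+1}\ge2^{-J-2}mD .
\end{equation}

Secondly, a single gap $g_k(t)$ is estimated. Let $j\ge2$ and $k\in I_j(t)$. Write $i=i_k$, $p=i_{k-1}$ and $a=a_{pi}$. Fix a coordinate $l$. Let $s_l\in[0,t]$ be the least time such that $\tilde b_k^l$ climbs throughout $(s_l,t)$. Then
\begin{equation}\label{back}
\tilde\lambda_k(s_l)\ge t_j+(t-s_l).
\end{equation}
In particular $s_l>T/16$, so $a$ is defined near $s_l$. Just before $s_l$ the coordinate $\tilde b_k^l$ is constant. Hence $s_l\le\tau_k$, and $\tilde b_k^l(s)=M_i^l(s)$ for $s$ slightly below $s_l$. For such $s$ one has $s-a(s)\le\tau_{k-1}$, and (\ref{deliv}) gives
\[
\tilde b_k^l(s)\ge M_p^l(s-a(s))\ge\tilde b_{k-1}^l(s-a(s))\ge\tilde b_{k-1}^l(s)-r\,a(s).
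\]
Let $s\to s_l$. The difference $\tilde b_{k-1}^l-\tilde b_k^l$ does not increase on $[s_l,t]$, so
\begin{equation}\label{gap}
\tilde b_{k-1}^l(t)-\tilde b_k^l(t)\le r\,a(s_l).
\end{equation}

For $s\le s_l$ one has $s-\tau_{k-1}\le a(s_l)$, and therefore $\|b_p(s)-b_i(s)\|_1\le\ell_k(s)+mr\,a(s_l)$. Insert this in (\ref{age}). Since $r/c=16m/\kappa$, the term containing $a(s_l)$ can be absorbed into the left side, and
\begin{equation}\label{age2}
r\,a(s_l)\le\frac C\kappa\int_0^1\ell_k(\sigma_{i,\xi}(s_l))\,d\xi+Crh .
\end{equation}
Substitute $s=\sigma_{i,\xi}(s_l)$. These times are positive, because $\theta_i\le T/(64m)$. They satisfy $0\le s_l-s\le\theta_i(s)$, where $\theta_i(s)=\Theta(\tilde\lambda_k(s))\ge\Theta(t_{J+1})>0$. From $\xi=(s_l-s)/\theta_i(s)$ one gets $|d\xi/ds|\le3/(2\theta_i(s))$. Moreover, by (\ref{back}),
\[
\tilde\lambda_k(s)\ge\tilde\lambda_k(s_l)-(s_l-s)\ge t_j+(t-s)-2\theta_i(s).
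\]
Put $F(\lambda)=\lambda+2\Theta(\lambda)$. The last inequality says that $t-s\le F(\tilde\lambda_k(s))-t_j$. Let $\chi_k(s)$ be the indicator of this condition. Summing (\ref{gap}) and (\ref{age2}) over $l$ yields
\begin{equation}\label{one}
g_k(t)\le\frac C\kappa\int_0^t\frac{\ell_k(s)\,\chi_k(s)}{\Theta(\tilde\lambda_k(s))}\,ds+Crh .
\end{equation}

Finally, (\ref{one}) is summed over $k\in I_j(t)$. The function $F$ is increasing, and $F(t_q)<t_{q+1}$ for all $q$. So $\chi_k(s)=1$ forces $\tilde\lambda_k(s)\in[t_{j-1+d},t_{j+d})$ for some integer $d\ge0$. For this $d$, condition (\ref{sch}) gives
\[
t-s\le t_{j+d+1}-t_j\le(d+1)T_{j+1},\qquad
\Theta(\tilde\lambda_k(s))\ge\frac{T_{j+d+1}}{2m}\ge\frac{2^{-d}T_{j+1}}{2m}.
\]
At each time $s$, the indices belonging to a given $d$ lie in $I_{j-1+d}(s)$, so (\ref{len}) bounds the sum of their $\ell_k(s)$. Consequently there is $C_1\ge1$, depending only on $n$ and $\rho$, such that
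\begin{equation}\label{rec}
G_j\le\frac{C_1}\kappa\sum_{d\ge0}(d+1)2^d\,G_{j-1+d}+CrhN,\qquad j\ge2 .
\end{equation}

Let $K=\kappa/(8C_1)$, and take $\kappa_0\ge1024$ so large that $K\ge2\sqrt\kappa$. Put $S=\max_{1\le j\le J+1}K^jG_j$. Since $K\ge4$ and $\sum_d(d+1)2^{-d}=4$, inequality (\ref{rec}) gives
\[
K^jG_j\le\frac S2+CrhN\kappa^{J+1}\le\frac S2+ND,\qquad 2\le j\le J+1 .
\]
The last step uses $\kappa^{J+1}\le\kappa^5N^2/4$, the bound on $h$, and $\kappa\ge\kappa_0$. With (\ref{G1}), it follows that $S\le2mNDK$, and so $G_J\le2mNDK^{1-J}$. Comparison with (\ref{GJ}) gives $(K/2)^{J-1}\le16N$. However,
\[
(K/2)^{J-1}\ge\kappa^{\nu+3/2}\ge32\kappa^{\nu+1}>16N
\]
by (\ref{nu}). This contradiction proves the lemma. \qed

The main result of this section can now be proved.

\begin{theorem}\label{th1}
There are constants $\kappa_0$ and $C$, depending only on $n$ and $\rho$, with the following property. Suppose that Assumptions \ref{as1} and \ref{as2} hold, $\kappa\ge\kappa_0$, and the latency satisfies $0\le h\le T/(\kappa^6N^2)$. Then, for every schedule (\ref{sch}), algorithm (a)--(d) achieves fixed-time consensus. The common trajectory is $P(t)z^*$, where $z^*$ is the center of the smallest axis-parallel box containing $\{z_p^0:p\in\mathcal R\}$. Each agent sends at most $2mN$ messages, and
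\begin{equation}\label{ub}
\|u_i(t)\|\le C\,\frac DT\;T_{2\nu+1}^{\,1-\rho},\qquad \nu=\lfloor\log_\kappa(N/2)\rfloor .
\end{equation}
\end{theorem}

\pf Firstly, each stage is shown to finish in time. Call coordinate $l$ of agent $i$ unfinished at time $t$ if $b_i^l(t)<\max_{p\in\mathcal A_i}\beta_p^l$. In that case, choose a directed path to $i$ from an ancestor attaining this maximum, and let $\tau$ be the time assigned to $i$ in Lemma \ref{le2}. If $t\le\tau$, then $\lambda_i(t)<t_{J+1}$. If $t>\tau$, then by (\ref{deliv}) the record $M_i^l$ has had its final value since time $\tau$. So $b_i^l$ has climbed throughout $(\tau,t)$, and $\lambda_i(t)\le\lambda_i(\tau)<t_{J+1}$ again.

By Lemma \ref{le1}(i) and $t_{J+1}\le T/8$, all coordinates are finished at $t=5T/16$. Maneuvers last at most $T/(64m)$. Hence, well before the stage ends,
\begin{equation}\label{fin}
b_i=\max_{p\in\mathcal A_i}\beta_p,\qquad \bar z_i=z_i .
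\end{equation}
Applied to the first stage, this also shows that the motions of the two stages join smoothly.

Secondly, the final value is identified. Let $b^*=\max_{p\in\mathcal R}(z_p^0,-z_p^0)$. By (\ref{fin}), the first stage ends with $b_i\ge b^*$ for all $i$, with equality at the roots. The second stage therefore starts with $\beta_i\le-b^*$, again with equality at the roots. Every $\mathcal A_i$ contains a root, so this stage ends with $b_i=-b^*$ and $\bar z_i=z^*$ for all $i$. The speeds are below $c$ by Lemma \ref{le1}(ii).

Finally, the inputs are bounded. The reference $z_i$ moves only while some coordinate is unfinished. At such times
\[
\theta_i\ge\theta_*:=\Theta(t_{J+1})=\frac{T_{2\nu+6}}{2m}\ge\frac{T_{2\nu+1}}{64m}.
\]
Since $H^{(\rho-1)}$ is Lipschitz, so is $\bar z_i^{(\rho-1)}$, and for $1\le q\le\rho$ and almost all $t$,
\[
\bar z_i^{(q)}(t)=\int H^{(q)}\Big(\frac{t-s}{\theta_i(s)}\Big)\frac{\dot z_i(s)}{\theta_i(s)^{q}}\,ds .
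\]
Only times with $0\le t-s\le\theta_i(s)$ contribute. There $\frac23\theta_i(t)\le\theta_i(s)\le2\theta_i(t)$ by Lemma \ref{le1}(i), so the integral of $1/\theta_i(s)$ over these times is at most $3$. Thus $\|\bar z_i^{(q)}\|\le Cr\theta_*^{1-q}$. The derivatives of $\bar z_i$ of orders $1,\dots,\rho-1$ vanish at $t=0$, so $x_i$ has the prescribed initial state. Leibniz's rule, with $P^{(\rho)}=0$, $\|P^{(q)}\|\le CT^{-q}$ and $\theta_*\le T$, now gives (\ref{ub}). \qed

The algorithm of \cite{LZRC} exchanges no messages. The tolerance to latency allows the same here, provided that the size of the network is bounded in advance.

\begin{corollary}\label{co1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, $\kappa\ge\kappa_0$, and the agents know a bound $\bar N\ge N$. Then fixed-time consensus with the input bound (\ref{ub}) can be achieved from the time-stamped relative states alone.
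\end{corollary}

\pf Let $h=T/(\kappa^6\bar N^2)$, and divide the stages into equal slots of length at most $h/4$. Fix linearly independent smooth functions $\psi_1,\dots,\psi_m$ with values in $\R^n$ and compact support inside a slot, repeated in every slot. At the start of a slot, each agent computes the change $\Delta$ of its record called for by what it has learned so far. During the slot it adds $\varepsilon\sum_l\Delta^l\psi_l$ to its planned motion (\ref{alg}). It adopts the new record at the end of the slot.

A receiver knows the initial record of its parent, from the first signal in stage one and from the last record of stage one in stage two. By induction over the slots it knows all earlier records, and hence the parent's planned motion during the slot, relative to its own. Subtracting this from the measured relative position reveals $\Delta$.

Since $|\Delta^l|\le D$, one can fix $\varepsilon>0$ so that the added motion has size at most $\eta=ch/16$, speed at most $c/8$, and input at most $D/T^\rho$. By (\ref{cone}) and Lemma \ref{le1}(ii), signals then arrive at most $8\eta/c=h/2$ later than they would for the planned motions. The receiver adopts the new information within two further slots. So (\ref{deliv}) holds for the planned motions, and the proof of Theorem \ref{th1} applies to them. The added motion vanishes once the records are final. \qed

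\begin{remark}
Several ingredients come from earlier work. Minimum-energy maneuvers governed by a summable schedule are from \cite{LZRC}. Max-consensus is standard \cite{Cortes08}, and moving toward the center of an enclosing box appears in \cite{NB}. Running a maximum and then a minimum on a rooted graph is the two-phase scheme described in \cite{CBM}. The new elements are the rate-limited reference, the indexing of the schedule by each agent's own lag, and Lemma \ref{le2}. Algorithm (a)--(d) needs neither $N$ nor infinitely many updates.
\end{remark}

\section{Necessary and sufficient input bounds}\label{sec4}

This section shows that (\ref{ub}) cannot be improved by more than a constant factor, in the sense of Theorem \ref{th2}. Throughout, $\rho\ge2$ and there is no latency.

An \emph{algorithm} is now any deterministic rule that computes the input and the messages of an agent from its label, the clock, and the signals received so far. Labels are arbitrary distinct integers. The rule may depend on $T$, $D$, $c$ and the bound $U$ below, and it may be discontinuous and use unlimited memory. It is only required to be well posed and causal. On a directed path this means the following. The motion and messages of agent $i$ before time $\alpha_{pi}(s)$ are determined by its label, its initial state, and the motion and messages of its parent $p$ before time $s$. Until the first signal arrives, it acts as if it had no parent. Since no absolute position is available, translating all initial positions translates all motions.

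\begin{definition}[input bound]
Let $U:[2,\infty)\to(0,\infty]$ be nondecreasing, with $U(2)<\infty$. An algorithm has input bound $U$ if, for every $N$ with $U(N)<\infty$ and every labeled network of $N$ agents satisfying Assumptions \ref{as1} and \ref{as2}, it achieves fixed-time consensus with $\|u_i(t)\|\le U(N)$ for all $i$ and almost all $t\in[0,T]$.
\end{definition}

Taking $U=\infty$ beyond $\bar N$ expresses prior knowledge that $N\le\bar N$. Put
\[
w_j=U(2\kappa^j)^{-1/(\rho-1)},\qquad W=\sum_{j\ge0}w_j ,
\]
where $w_j=0$ if $U(2\kappa^j)=\infty$.

Consider a directed path run on its own. Let a token leave its first agent at time $0$ and be forwarded at once by each agent. The time at which it reaches the last agent is called the \emph{relay time} of the path.

\begin{lemma}\label{le3}
Let a path have relay time at least $\tau$, where $\tau\le T$. Translate it and insert it as a consecutive piece of a longer path. Then, on $[0,\tau]$, its last agent performs the translate of its original motion.
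\end{lemma}

\pf Let $\tau_k$ be the time at which the token reaches the $k$th agent of the original path, truncated at $T$. Up to the translation, this agent has the same motion and messages before $\tau_k$ in both networks. For the first agent the claim is empty, since $\tau_1=0$. Causality carries it from each agent to the next, and continuity gives the closed interval. \qed

\begin{theorem}\label{th2}
Let $\rho\ge2$. There are constants $\kappa_0$ and $\gamma>0$, depending only on $n$ and $\rho$, such that the following hold for $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(i)] If $W^{\rho-1}\le\gamma\,T^\rho/D$, then algorithm (a)--(d) with a suitable schedule has input bound $U$.
\item[(ii)] If any algorithm has input bound $U$, then $W^{\rho-1}\le\dfrac{4^{\rho+1}}{\rho!}\,\dfrac{T^\rho}D$.
\end{enumerate}
Part (ii) uses only directed paths of agents that start at rest on a line.
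\end{theorem}

\pf (i) The numbers $\omega_j=w_{\lfloor(j-1)/2\rfloor}/(2W)$, $j\ge1$, are nonincreasing and sum to $1$. Put $T_1=T/32$ and $T_{j+1}=\max\{T_j/2,\ T\omega_{j+1}/32\}$. Then $T_j\ge T\omega_j/32$ for all $j$, so the sequence is nonincreasing. Each partial sum $\Sigma$ satisfies $\Sigma\le T/32+\Sigma/2+T/32$. Thus (\ref{sch}) holds. Since $T_{2\nu+1}\ge Tw_\nu/(64W)$ and $2\kappa^\nu\le N$, the bound (\ref{ub}) gives
\[
\|u_i\|\le C\,\frac{DW^{\rho-1}}{T^\rho}\,U(2\kappa^\nu)\le C\gamma\,U(N).
\]
It suffices to take $\gamma=1/C$.

(ii) Let $w=(16T^\rho/(\rho!\,D))^{1/(\rho-1)}$. Two agents at rest at distance $D$ must meet by time $T$. So $D\le2U(2)T^\rho/\rho!$, which implies $w_0\le w$. By monotonicity, $W\le2w_0+2\sum_{j\ge1}w_{2j}$. It therefore suffices to prove that $\sum_{j\ge1}w_{2j}\le w$.

Suppose not, and take the least $L$ with $W_L:=\sum_{j=1}^Lw_{2j}>w$. Then $w_{2j}>0$ for $j\le L$. For $1\le j\le L$ put
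\[
\Delta_j=T\,\frac{w_{2j}}{W_L},\qquad d_j=\frac D2\,\frac{w_{2j}}{W_L},\qquad Q=\lceil16\kappa\rceil+1 .
\]
For $\kappa\ge17$ one has $Q^j+1\le2\kappa^{2j}$. Hence networks of at most $Q^j+1$ agents use inputs of norm at most $w_{2j}^{1-\rho}$. The inequality $W_L>w$ and the choice of $Q$ give
\begin{equation}\label{inertia}
w_{2j}^{1-\rho}\,\frac{\Delta_j^\rho}{\rho!}\le\frac{d_j}8,\qquad \frac{\Delta_j}{Q-1}\le\frac{d_j}{8c}.
\end{equation}
Fix a unit vector $e$. The following claim is proved by induction on $j\le L$.

\emph{For any list of $Q^j$ distinct labels, the path with these labels can be placed at rest on the segment $[0,d_1+\dots+d_j]\,e$ so that its relay time is at least $\Delta_1+\dots+\Delta_j$.}

For $j=0$ the claim is trivial. For $j\ge1$, cut the list into $Q$ consecutive blocks of equal size, and place each block according to the induction hypothesis. Let $\tau=\Delta_1+\dots+\Delta_{j-1}$. Call the last agent of a block its tail. Run block $q$ on its own until time $\tau$, and let $y_q(t)$ be the continuation of the motion of its tail with zero input. Put
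\[
s_q=\tau+\frac{q-1}{Q-1}\,\Delta_j,\qquad q=1,\dots,Q .
\]
Set $\delta_1=0$, and choose $\delta_{q+1}\in\{0,d_j\}$ successively so that
\[
\|y_{q+1}(s_q)+\delta_{q+1}e-y_q(s_q)-\delta_qe\|\ge d_j/2 .
\]
One of the two choices always works. Translate block $q$ by $\delta_qe$, and join the blocks into one path. This network satisfies Assumptions \ref{as1} and \ref{as2}. Let $X_q(t)$ be the position of tail $q$ in it.

By Lemma \ref{le3}, $X_q$ and $y_q+\delta_qe$ have the same state at time $\tau$. By the first inequality in (\ref{inertia}), they differ by at most $d_j/8$ on $[\tau,\tau+\Delta_j]$. Therefore
\begin{equation}\label{sep}
\|X_{q+1}(s_q)-X_q(s_q)\|\ge d_j/4 .
\end{equation}
The token reaches the first tail no earlier than $s_1=\tau$. Suppose that it reaches tail $q$ at a time $t\ge s_q$, and tail $q+1$ at a time $t'\le T$. Summing (\ref{cone}) over the links in between gives $\|X_{q+1}(t')-X_q(t)\|\le c(t'-t)$. Both tails move slower than $c$, so (\ref{sep}) yields
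\[
d_j/4\le c(t'-s_q)+c(t'-t)+c(t-s_q)=2c(t'-s_q).
\]
By the second inequality in (\ref{inertia}), $t'\ge s_{q+1}$. Thus the relay time is at least $s_Q=\tau+\Delta_j$, and the claim is proved.

For $j=L$, the claim gives a path on $[0,D/2]\,e$ with relay time at least $T$. Put one more agent in front of it, at rest either at $0$ or at $De$. Both networks satisfy the assumptions, and $U(Q^L+1)<\infty$. The two motions of the new agent differ by $De$. By Lemma \ref{le3}, the last agent has the same position at time $T$ in both networks. Consensus fails in at least one of them, which is a contradiction. \qed

\begin{corollary}\label{co2}
Let $\rho\ge2$ and $\kappa\ge\kappa_0$, and write $\Lambda(N)=1+\log_\kappa(N/2)$.
\begin{enumerate}
\item[(i)] Let $U^*$ be the infimum of the input limits under which some algorithm achieves fixed-time consensus on all networks of at most $\bar N$ agents satisfying Assumptions \ref{as1} and \ref{as2}. Then
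\[
\frac1C\,\frac D{T^\rho}\,\Lambda(\bar N)^{\rho-1}\le U^*\le C\,\frac D{T^\rho}\,\Lambda(\bar N)^{\rho-1}.
\]
The same bounds hold if messages are forbidden.
\item[(ii)] No algorithm has an input bound that is finite and $O((\log N)^{\rho-1})$ for all $N$. For every $\epsilon>0$, there is a constant $A=A(n,\rho,\epsilon)$ such that algorithm (a)--(d), with a suitable schedule, has the input bound
\[
U(N)=A\,\frac D{T^\rho}\,\big[\Lambda(N)\,\ln^{1+\epsilon}(2+\Lambda(N))\big]^{\rho-1}.
\]
\end{enumerate}
\end{corollary}

\pf For (i), let $U$ equal a constant $\bar U$ on $[2,\bar N]$ and $\infty$ beyond. Then $W=\lfloor\Lambda(\bar N)\rfloor\,\bar U^{-1/(\rho-1)}$. Apply Theorem \ref{th2} and Corollary \ref{co1}. Part (ii) follows from Theorem \ref{th2}, because $\sum_j1/j$ diverges and $\sum_j1/(j\ln^{1+\epsilon}(2+j))$ converges. \qed

\begin{remark}
For $\rho=1$, Theorem \ref{th1} gives $\|u_i\|\le CD/T$ for every $N$. For $\rho\ge2$, the growth with $N$ is caused jointly by inertia and by the finite signal speed, since $\Lambda(\bar N)\to1$ as $c\to\infty$ for each $\bar N$. The inverse-square schedule given after (\ref{sch}), modeled on \cite{LZRC}, costs $\Lambda(N)^{2(\rho-1)}$. Theorem \ref{th2} shows that summability of the schedule, which is a design choice in \cite{LZRC}, reflects a constraint on all deterministic algorithms. The use of many scales in both proofs is similar in spirit to the logarithmic bounds for gradient clock synchronization \cite{FL,LLW}, where the quantity controlled is clock skew and the delays do not depend on the motion.
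\end{remark}

\section{An example}\label{sec5}

Consider double integrators on a line, so that $m=4$, and let $h=0$ and $\kappa\ge\kappa_0$. The topology is the path $1\to2\to\dots\to N$. The odd agents start at rest at $0$, and the even agents at $D$. If they stayed there, news from the root would reach agent $N$ at time $(N-1)D/c$.

Under algorithm (a)--(d), each follower receives its first message at time $D/c$. The position coordinates of its record then describe the interval $[0,D]$, and its reference moves to $D/2$ in time $T/64$. Its lag is negative during this period, so its maneuvers last $T/256$. All $N-1$ followers are thus at rest at $D/2$ by time $D/c+5T/256$. In the second stage, the record of the root reaches agent $2$ after the time $D/(2c)$. It passes through the other followers at once, and they travel to $0$ together.

Here the acceleration does not depend on $N$, because the zigzag has only one scale. The path constructed in Theorem \ref{th2} nests about $\log_\kappa N$ zigzags inside one another. With equal weights $w_{2j}$, each has amplitude about $D/\log_\kappa N$. They are discovered one after another, so each must be removed in a time of about $T/\log_\kappa N$. This takes an acceleration of order $(D/T^2)\log_\kappa N$, as in Corollary \ref{co2}.

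\section{Conclusion}\label{sec6}

A settling time independent of the network has been shown to be compatible with a finite signal speed. This holds for integrator chains on fixed directed topologies with a spanning tree, when the initial spread is at most a small constant times $cT$ and the uncontrolled speeds are at most $c/2$. For chains of order at least two, the input bounds attainable by deterministic algorithms have been characterized up to constant factors. The constants, including $\kappa_0$, have not been optimized, and the measurements are assumed to be exact. Switching topologies, general linear dynamics, and algorithms that use neither messages nor a bound on $N$ remain to be studied.

\begin{thebibliography}{99}

\bibitem{OM} R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49(9):1520--1533, 2004.

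\bibitem{RB} W. Ren and R. W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Trans. Automat. Control}, 50(5):655--661, 2005.

\bibitem{Cortes06} J. Cort\'es. Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 42(11):1993--2000, 2006.

\bibitem{Zuo} Z. Zuo. Nonsingular fixed-time consensus tracking for second-order multi-agent networks. \emph{Automatica}, 54:305--309, 2015.

\bibitem{LZRC} Y. Liu, Y. Zhao, W. Ren and G. Chen. Fixed-time consensus of multiple double-integrator systems under directed topologies: A motion-planning approach. arXiv:1605.09509, 2016.

\bibitem{ZLWRC} Y. Zhao, Y. Liu, G. Wen, W. Ren and G. Chen. Designing distributed specified-time consensus protocols for linear multiagent systems over directed graphs. \emph{IEEE Trans. Automat. Control}, 64(7):2945--2952, 2019.

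\bibitem{WSHK} Y. Wang, Y. Song, D. J. Hill and M. Krstic. Prescribed-time consensus and containment control of networked multiagent systems. \emph{IEEE Trans. Cybernetics}, 49(4):1138--1147, 2019.

\bibitem{Has21} J. Haskovec. Well posedness and asymptotic consensus in the Hegselmann--Krause model with finite speed of information propagation. \emph{Proc. Amer. Math. Soc.}, 149, 2021.

\bibitem{Has22} J. Haskovec. Cucker--Smale model with finite speed of information propagation: well-posedness, flocking and mean-field limit. arXiv:2112.12806, 2021.

\bibitem{HRC} J. Haskovec and M. Rodriguez Cartabia. Flocking with finite communication speed: a Doppler-inspired Lyapunov approach. arXiv:2610.33170, 2026.

\bibitem{ZFW} K.-K. Zhang, E. Fridman and P. Wang. Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays. arXiv:2607.24595, 2026.

\bibitem{HMZ} P. Hegarty, A. Martinsson and D. Zhelezov. A variant of the multi-agent rendezvous problem. arXiv:1306.5166, 2013.

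\bibitem{Cortes08} J. Cort\'es. Distributed algorithms for reaching consensus on general functions. \emph{Automatica}, 44(3):726--737, 2008.

\bibitem{NB} G. Notarstefano and F. Bullo. Distributed consensus on enclosing shapes and minimum time rendezvous. arXiv:math/0609169, 2006.

\bibitem{CBM} B. Charron-Bost and S. Moran. MinMax algorithms for stabilizing consensus. arXiv:1906.09073, 2019.

\bibitem{FL} R. Fan and N. Lynch. Gradient clock synchronization. \emph{Distributed Computing}, 18(4):255--266, 2006.

\bibitem{LLW} C. Lenzen, T. Locher and R. Wattenhofer. Tight bounds for clock synchronization. \emph{J. ACM}, 57(2), 2010.

\end{thebibliography}

\end{document}
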